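# When Can the Regret Minimization Barrier Be Broken? Logarithmic Regret and Optimal Rates in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online algorithm with regret $O(\log T)$ yields a stochastic optimization method with convergence rate $O(\frac{\log T}{T})$. Hazan and Kale showed that the logarithm can be removed for strongly convex costs. We determine whether logarithmic regret alone suffices to remove it.

In finite dimension it does. Every bounded convex problem in $\mathbb{R}^d$ with regret $O(\log T)$ can be solved at rate $O(\frac1T)$, in expectation and with high probability. No curvature is assumed: we show that logarithmic regret forces it.

In Hilbert space it does not. We construct a family of convex quadratic costs with bounded gradients, on a bounded convex set, that has regret $O(\log T)$ against any adversary and on which every stochastic optimization algorithm has rate $\Omega(\frac{\log T}{T})$. For this problem online-to-batch conversion is optimal. The construction uses graphs that arise in the theory of hyperbolic Coxeter groups.

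## 1 Introduction

A standard way to solve a stochastic convex optimization problem is to run an online algorithm on the samples and average its iterates. The resulting convergence rate is the average regret. When the regret is logarithmic, this gives $O(\frac{\log T}{T})$ after $T$ samples.

Hazan and Kale [2014] showed that this approach loses a logarithm for strongly convex costs: the regret is $\Theta(\log T)$ even on i.i.d. data, while the optimal rate is $\Theta(\frac1T)$. They called the gap the *regret minimization barrier*. The same logarithm has been removed for least squares, for exp-concave costs and for several density estimation problems. Each proof uses the particular form of the costs.

These results suggest a general law. Since $\log T\approx\sum_{t\le T}\frac1t$, one expects the optimal rate to be the increment of the regret rather than its average. We therefore ask:

*Does every convex problem with $O(\log T)$ regret have convergence rate $O(\frac1T)$?*

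Here a *problem* is a convex domain $\mathcal K$ together with an arbitrary family $\mathcal F$ of convex costs on it. Precise definitions are in Section 2. Our first result is that the answer is yes in finite dimension.

**Theorem 1.** *Let $\mathcal K\subset\mathbb R^d$ be compact and convex, and let $\mathcal F$ be a family of continuous convex functions from $\mathcal K$ to $[0,1]$. Suppose that the minimax stochastic regret satisfies $\liminf_T \mathrm{Reg}_T/\ln T\le C$. Then there is an algorithm that, given $T$ samples from any distribution on $\mathcal F$, returns a point $\bar{\mathbf x}$ such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$F(\bar{\mathbf x})-F(\mathbf x^\star)\le O\left(\frac{(C+1)(d+\log\frac1\delta)}{T}\right).$$
*Its expected excess cost is $O((C+1)d/T)$.*

Our second and main result is that the answer is no in general.

**Theorem 2.** *There are a closed bounded convex subset $\mathcal K$ of a Hilbert space and a countable family $\mathcal F$ of convex quadratic costs, with gradients of norm at most $9$ on $\mathcal K$, such that:*

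1. *A deterministic online algorithm, which sees one gradient per round, has regret at most $43\ln T+10$ on every sequence of $T$ costs, for every $T$.*
2. *For every sufficiently large $T$ and every algorithm that sees $T$ sampled costs in full, there is a distribution on $\mathcal F$ with*
$$\mathbb E[F(\bar{\mathbf x})]-\min_{\mathbf x\in\mathcal K}F(\mathbf x)\ \ge\ \frac{\ln T}{800\,T}.$$

Thus the barrier can be a true statistical limit. For this problem the optimal rate is $\Theta(\frac{\log T}{T})$, both in the gradient oracle model and with full access to the samples. Finite pieces of the construction show that the bound in Theorem 1 cannot be made independent of the dimension.

The following table summarizes the optimal rates for problems with logarithmic regret.

| Problem | Online-to-batch | Optimal rate |
|---|---|---|
| Strongly convex | $O(\frac{\log T}{T})$ | $\Theta(\frac1T)$ [Hazan and Kale, 2014] |
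| Any bounded convex problem in $\mathbb R^d$ | $O(\frac{\log T}{T})$ | $O(\frac1T)$ (Theorem 1) |
| Worst case in Hilbert space | $O(\frac{\log T}{T})$ | $\Theta(\frac{\log T}{T})$ (Theorem 2) |

Theorem 1 rests on a converse to the usual argument that curvature gives logarithmic regret. This converse needs neither convexity nor finite dimension. It also extends the $\Omega(\log T)$ lower bound on stochastic regret to every nontrivial problem.

**Theorem 3.** *Let $\mathcal F$ be a family of continuous functions from a compact set $\mathcal K$ to $[0,1]$, and suppose that $\liminf_T\mathrm{Reg}_T/\ln T\le C$. Then for every distribution on $\mathcal F$, every minimizer $\mathbf x^\star$ of $F$ and every $\mathbf x\in\mathcal K$,*
$$\mathbb E\big[(f(\mathbf x)-f(\mathbf x^\star))^2\big]\le B\,\big(F(\mathbf x)-F(\mathbf x^\star)\big),\qquad B=1536\,C+25. \tag{1}$$
*Moreover, $\mathrm{Reg}_T=\Omega(\log T)$ unless all functions in $\mathcal F$ have a common minimizer.*

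### 1.1 Related Work

Logarithmic regret for strongly convex and exp-concave costs is due to Hazan et al. [2007]. The rate $O(\frac1T)$ for strongly convex costs was obtained by Hazan and Kale [2014] and Juditsky and Nesterov [2014]; see also Rakhlin et al. [2012]. The logarithm was removed for least squares by Forster and Warmuth [2002], for exp-concave costs by Koren and Levy [2015] and Mehta [2017], and for some density estimation problems by Mourtada and Gaïffas [2022]. These works assume a specific structure and obtain bounds adapted to it. Theorem 1 assumes only the regret bound, and pays for this generality with a factor of $d$.

Carmon and Hinder [2022] give another separation between online and stochastic optimization, at the $1/\sqrt T$ scale. Han et al. [2021] show that the rate $\frac{\log T}{T}$ is optimal for predicting Markov chains, where the data are dependent. We know of no earlier convex problem with i.i.d. data and logarithmic regret for which this rate is optimal. It is essential in Theorem 2 that the learner and the comparator range over the same convex set.

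Inequality (1) is the Bernstein condition. Its relation to mixability and fast rates is surveyed by van Erven et al. [2015]. Abernethy et al. [2009] related regret to the curvature of the optimal value as a function of the distribution. Our proof of Theorem 3 combines their viewpoint with the two-point argument of Hazan and Kale. To pass from (1) to Theorem 1 we use the localization technique of Catoni [2007] and Zhang [2006].

The graphs behind Theorem 2 are due to Januszkiewicz and Świątkowski [2003]. Brukhim et al. [2022] brought them to learning theory, in order to show that the Natarajan dimension does not characterize multiclass learnability. Our lower bound uses them through the leave-one-out argument of Daniely and Shalev-Shwartz [2014]. The random weights in our construction are inspired by the perturbed leader method [Kalai and Vempala, 2005], although here they are part of the definition of the domain.

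## 2 Setup and Background

This section fixes the two optimization models and records the facts about graphs that we need.

### 2.1 Stochastic Convex Optimization

Let $P$ be an unknown distribution on $\mathcal F$, and let $F(\mathbf x)=\mathbb E_{f\sim P}[f(\mathbf x)]$. A possibly randomized algorithm receives $T$ independent samples from $P$ and returns $\bar{\mathbf x}\in\mathcal K$. Its *convergence rate* is the supremum over $P$ of $\mathbb E[F(\bar{\mathbf x})]-\min_{\mathcal K}F$.

The algorithm sees each sampled function in full. Lower bounds in this model also hold in the gradient oracle model, where it sees one gradient of each sample.

### 2.2 Online Convex Optimization and Regret

In round $t$ an online algorithm chooses $\mathbf x_t\in\mathcal K$ and then receives $f_t\in\mathcal F$. Its *regret* is
$$\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^Tf_t(\mathbf x).$$
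When the $f_t$ are drawn i.i.d. from $P$, its *stochastic regret* is $\sum_t\mathbb E[F(\mathbf x_t)]-T\min_{\mathcal K}F$. This is at most the expected regret. We write $\mathrm{Reg}_T$ for the infimum over algorithms of the supremum over $P$ of the stochastic regret.

For convex costs, the expected excess cost of $\frac1T\sum_t\mathbf x_t$ is at most the stochastic regret divided by $T$. This is the online-to-batch conversion.

### 2.3 Graphs without Induced Squares

An *induced square* in a graph is a 4-cycle with neither diagonal present. We use the following existence theorem as a black box.

**Theorem 4** (Januszkiewicz and Świątkowski, 2003; see also Brukhim et al., 2022, Section 5). *For every integer $D\ge2$ there are a finite graph and a nonempty family $\mathcal A$ of its $D$-element cliques such that:*

1. *the graph has no induced square;*
2. *no clique has more than $D$ vertices;*
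3. *for every $A\in\mathcal A$ and $z\in A$ there is $z'\notin A$ with $(A\setminus\{z\})\cup\{z'\}\in\mathcal A$.*

The graph is the 1-skeleton of a flag-no-square pseudomanifold of dimension $D-1$, and $\mathcal A$ is the set of its top-dimensional simplices. Property 1 enters our proofs only through the next lemma, due to Farber [1989]. We include its short proof.

**Lemma 1.** *A graph on $n\ge1$ vertices with no induced square has at most $1+\binom n2$ maximal cliques.*

*Proof.* We use induction on $n$; the case $n=1$ is clear. Delete a vertex $v$. The maximal cliques $Q$ for which $Q\setminus\{v\}$ is maximal in the smaller graph map injectively to maximal cliques of that graph.

Any other maximal clique $Q$ contains $v$, and some non-neighbor $u$ of $v$ is adjacent to all of $Q\setminus\{v\}$. The common neighbors of $u$ and $v$ form a clique, since there is no induced square. By maximality, $Q$ consists of $v$ and all these common neighbors. So $Q$ is determined by $u$, and there are at most $n-1$ such cliques. □

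## 3 Breaking the Barrier in Finite Dimension

We first derive curvature from the regret bound. The idea is that any curvature of the optimal value along a line of distributions costs a multiple of $\frac1t$ in round $t$.

Fix $P$ and a function $\varphi$ on $\mathcal F$ with $\mathbb E\varphi=0$, $|\varphi|\le2$ and $\sigma^2=\mathbb E\varphi^2>0$. For $|\theta|\le\frac14$, the measure $P_\theta=(1+\theta\varphi)P$ is a distribution on $\mathcal F$. Let
$$F_\theta(\mathbf x)=\mathbb E[(1+\theta\varphi)f(\mathbf x)],\qquad V(\theta)=\min_{\mathbf x\in\mathcal K}F_\theta(\mathbf x).$$
The function $V$ is concave on $\mathbb R$. Let $\nu$ be the nonnegative measure $-V''$.

**Lemma 2.** *Under the assumptions of Theorem 3, $\nu([-H,H])\le384\,CH\sigma^2$ for all $0<H\le\frac1{12}$.*

*Proof.* Fix an online algorithm, and let $r_t(\theta)$ be the expected excess cost of $\mathbf x_t$ under $P_\theta$. Put $h=\frac1{4\sigma\sqrt t}$. Consider $t$ large enough that $h\le H$, and let $|\theta|\le2H$.

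The densities of $P_{\theta\pm h}$ with respect to $P$ are at least $\frac12$. Hence their relative entropy is at most their $\chi^2$-divergence, which is at most $8h^2\sigma^2$. By Pinsker's inequality, the two laws of $\mathbf x_t$ are at total variation distance at most $2h\sigma\sqrt t=\frac12$.

For every $\mathbf x$, the excess costs under $P_{\theta-h}$ and $P_{\theta+h}$ are nonnegative, and their sum is at least
$$2V(\theta)-V(\theta-h)-V(\theta+h)=\int(h-|u-\theta|)_+\,\nu(du).$$
Therefore $r_t(\theta-h)+r_t(\theta+h)$ is at least half of this quantity. Integrating over $|\theta|\le2H$ gives
$$\int_{-3H}^{3H}r_t(\theta)\,d\theta\ \ge\ \frac{h^2}{4}\,\nu([-H,H])=\frac{\nu([-H,H])}{64\sigma^2t}.$$
Summing over $t$, we get
$$6H\cdot\mathrm{Reg}_T\ge\frac{\nu([-H,H])}{64\sigma^2}\,(\ln T-O(1)),$$
where the $O(1)$ term depends only on $H$ and $\sigma$. Divide by $\ln T$ and take the limit inferior. □

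*Proof of Theorem 3.* Let $X=f(\mathbf x)-f(\mathbf x^\star)$ and $\Delta=\mathbb EX\in[0,1]$. If $X$ has variance zero, (1) is immediate. Otherwise take $\varphi=\Delta-X$, so that $\mathbb E[\varphi X]=-\sigma^2$.

We have $V(\theta)\le F_\theta(\mathbf x^\star)$, with equality at $\theta=0$. So $\mathbb E[\varphi f(\mathbf x^\star)]$ is a supergradient of $V$ at $0$, and
$$F_H(\mathbf x)\ \ge\ V(H)\ \ge\ F_H(\mathbf x^\star)-H\,\nu([-H,H]).$$
By Lemma 2, this gives $\Delta-H\sigma^2\ge-384\,CH^2\sigma^2$. With $H=1/(768C+12)$ we obtain $\sigma^2\le(1536C+24)\Delta$. Since $\mathbb EX^2=\sigma^2+\Delta^2$, inequality (1) follows.

Now suppose that the costs have no common minimizer. By compactness, some finite subfamily has none. The optimal value is a continuous concave function on the simplex of distributions over this subfamily. It is not affine, because its value at the barycenter exceeds the average of its values at the vertices. Hence there are an interior point $P$ and a direction $\varphi$ with $\nu([-\frac1{12},\frac1{12}])>0$. By Lemma 2, $\liminf_T\mathrm{Reg}_T/\ln T>0$. □

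The algorithm for Theorem 1 returns the *last* iterate of continuous exponential weights [Cover, 1991; Hazan et al., 2007]. That is, $\bar{\mathbf x}$ is the mean of the density on $\mathcal K$ proportional to $\exp(-\eta\sum_{t\le T}f_t(\mathbf x))$, where $\eta=\frac1{2B}$.

*Proof of Theorem 1.* Passing to the affine hull, we may assume that $\mathcal K$ has positive volume. Define
$$\Delta(\mathbf x)=F(\mathbf x)-F(\mathbf x^\star),\qquad S(\mathbf x)=\sum_{t=1}^T\big(f_t(\mathbf x)-f_t(\mathbf x^\star)\big),\qquad Z(\lambda)=\int_{\mathcal K}e^{-\lambda\Delta},$$
and let $\beta=\eta T/4$. From (1) and the inequality $e^u\le1+u+u^2$ for $|u|\le1$, we get
$$\mathbb E\,e^{-\eta S(\mathbf x)}\le e^{-2\beta\Delta(\mathbf x)},\qquad\mathbb E\,e^{\eta S(\mathbf x)}\le e^{6\beta\Delta(\mathbf x)}.\tag{2}$$

Let $U=\int e^{\beta\Delta-\eta S}$ and $W=\int e^{-\eta S}$. By convexity of $\Delta$ and Jensen's inequality, $\beta\Delta(\bar{\mathbf x})\le\ln(U/W)$. The first bound in (2) gives $\mathbb EU\le Z(\beta)$. Jensen's inequality for the density $e^{-6\beta\Delta}/Z(6\beta)$ gives
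$$\frac{Z(6\beta)}{W}\le\int e^{\eta S-6\beta\Delta}\,\frac{e^{-6\beta\Delta}}{Z(6\beta)}.$$
By the second bound in (2), the right side has expectation at most $1$.

Shrinking $\mathcal K$ toward $\mathbf x^\star$ by a factor of $6$ divides $\Delta$ by at least $6$, so $Z(6\beta)\ge6^{-d}Z(\beta)$. Two applications of Markov's inequality now show that, with probability at least $1-\delta$,
$$\Delta(\bar{\mathbf x})\le\frac{8B}{T}\Big(d\ln6+2\ln\frac2\delta\Big).$$
Integrating this tail bound gives the bound in expectation. □

## 4 The Hard Problem and its Online Algorithm

We now construct the problem of Theorem 2. The construction has four ingredients.

* **Bets.** The outcome of each round is a vertex of a graph, and the learner places bets on vertices. A bet of level $y\le L$ pays $y$ when its vertex occurs and costs $\omega(e^y-1)$ in every round. Tuning $D$ such bets online costs about $D(L+\log T)$ in regret. Failing to bet on the right vertices costs about $L$ per round, and $L$ will be of order $\log D$.
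* **Cliques.** The bets must lie on a clique of a graph from Theorem 4. This prevents a batch learner from covering vertices it has not seen. By Lemma 1, there are nevertheless few ways to choose among the vertices that have been seen.
* **Random weights.** These smooth out ties between cliques.
* **A forecast.** The learner also forecasts the outcome under square loss. This is useless to a batch learner, but an online learner can use it to hedge against an adversary.

### 4.1 The Construction

For $j\ge5$ let
$$\rho_j=2^{2^j},\qquad L_j=\ln\rho_j,\qquad D_j=\rho_j^{20},\qquad\omega_j=\rho_j^{-21}.$$
We will use that $L_j\ge22$, that $\rho_j\ge200L_j^2$, and that $\sum_j1/\rho_j\le\frac12$.

Let $\Gamma_j$ and $\mathcal A_j$ be given by Theorem 4 with $D=D_j$, and let $\mathcal V_j$ be the vertex set of $\Gamma_j$. Let $\Gamma$ be the disjoint union of these graphs, with vertex set $\mathcal V$. For $z\in\mathcal V_j$ we write $\rho_z,L_z,D_z,\omega_z$ for the parameters with index $j$. The empty set counts as a clique. Every clique $Q$ of $\Gamma$ lies in a single $\mathcal V_j$, so
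$$\sum_{z\in Q}1/D_z\le1.\tag{3}$$

Let $(w_z)_{z\in\mathcal V}$ be independent random weights with density $\min(w,w^{-3})$ on $(0,\infty)$. Thus $\Pr[w\le u]=u^2/2$ for $u\le1$, and $\Pr[w>u]=1/(2u^2)$ for $u\ge1$. For independent copies $w,w'$ and any event $E$,
$$\mathbb Ew=\tfrac43,\qquad\mathbb E\max(w,w')=\tfrac{28}{15},\qquad\mathbb E[w\mathbf 1_E]\le\int_0^\infty\min\Big(\Pr[E],\frac1{2u^2}\Big)du=\sqrt{2\Pr[E]}.\tag{4}$$

A *plan* is a measurable rule that maps the weights to bets $y_z\in[0,L_z]$ whose support is a clique. Its payoff vector $\mathbf a$ and price $b$ are
$$a_z=\frac{\mathbb E[w_zy_z]}{D_z},\qquad b=\mathbb E\sum_z\frac{w_z\,\omega_z(e^{y_z}-1)}{D_z}.$$
By (3) and (4), $\|\mathbf a\|^2\le2\max_jL_j^2/D_j\le1$.

Let $\mathcal K_0\subset\ell_2(\mathcal V)\times\mathbb R$ be the closed convex hull of the pairs $(\mathbf a,b)$ arising from plans with $b\le1$. The domain is
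$$\mathcal K=\mathcal K_0\times\{\mathbf p\in\ell_2(\mathcal V):\|\mathbf p\|\le3\}.$$
The family $\mathcal F$ consists of the zero function and the functions
$$f_z(\mathbf a,b,\mathbf p)=b-a_z+\|\mathbf p-\mathbf e_z\|^2,\qquad z\in\mathcal V.$$
The gradient of $f_z$ is $(-\mathbf e_z,\,1,\,2(\mathbf p-\mathbf e_z))$. It has norm at most $9$ on $\mathcal K$, and it determines $z$.

The main result of this section is the following theorem, which is part 1 of Theorem 2.

**Theorem 5.** *On every sequence of $T$ costs from $\mathcal F$, the algorithm* Hedged-Leader *of Section 4.4 has regret at most $43\ln T+10$.*

We first analyze a single bet, and then the choice of a clique.

### 4.2 Tuning a Single Bet

Fix $j$ and drop it from the notation. If a vertex occurs $N$ times in $t$ rounds, the best fixed bet on it earns
$$\Lambda(N,t)=\max_{0\le y\le L}\big[Ny-t\omega(e^y-1)\big].$$
For $t\ge1$, the maximizer $y(N,t)$ is $\ln\frac N{\omega t}$ clipped to $[0,L]$.

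We track a smoothed and slightly reduced version of $\Lambda$. Let $h(u)=e^u+e^{-u}-2$ for $u\ge0$, and $h(u)=0$ for $u<0$. With $\gamma=\rho^{-40}$, define
$$\psi(u)=\ln(1+\gamma h(u)),\qquad u(N,t)=\Lambda(N,t)-L-\ln\min\{\max(N,1),\rho\}.$$
The *score* of the vertex is $s(N,t)=\psi(u(N,t))$.

**Lemma 3.** *We have $0\le\Lambda(N,t)-s(N,t)\le L\min(N,42)$, and both $\Lambda$ and $s$ vanish when $N\le\omega t$. Moreover, for all integers $N\ge0$ and $t\ge1$ there are $\hat y\in[0,L]$ and $\alpha\ge0$ such that*
$$s(N,t)-s(N,t-1)\le-\omega(e^{\hat y}-1),\tag{5}$$
$$s(N+1,t)\le s(N,t)+\alpha+\tfrac1t.\tag{6}$$
*If $s(N,t)=0$, then $\hat y=\alpha=0$. Otherwise*
$$\alpha\le\hat y+\frac{\mathbf 1[N\ge\rho]}{N},\qquad\alpha^2\le\frac{\rho^3\,s(N,t)}{N}.\tag{7}$$

*Proof.* On $(0,\infty)$ we have $h''=h+2$ and $(h')^2=h(h+4)$. Hence
$$\psi'=\frac{\gamma h'}{1+\gamma h}\in[0,1],\qquad\psi''=\frac{\gamma(h+2)-2\gamma^2h}{(1+\gamma h)^2}\in[0,1].$$
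So $\psi$ is convex, nondecreasing and continuously differentiable on $\mathbb R$. Since $\psi(0)=\psi'(0)=0$, we also get $(\psi')^2\le\min(1,2\psi)$. Finally, $1+\gamma h(u)\ge\gamma e^u$, so
$$u-40L\le\psi(u)\le u_+.$$
The first sentence of the lemma follows from these bounds, from $\Lambda-2L\le u\le\Lambda$, and from $0\le\Lambda\le NL$.

If $N=0$, all scores in (5) and (6) vanish, because $\Lambda(1,t)\le L$. In this case take $\hat y=\alpha=0$. Now let $N\ge1$, and write
$$u=u(N,t),\quad\theta=\psi'(u),\quad y_0=y(N,t),\quad y_1=y(N+1,t),\quad\tau=(u(N+1,t)-u)_+.$$
Define
$$\hat y=\ln\big(1+\theta(e^{y_0}-1)\big),\qquad\alpha=\ln\big(1+\theta(e^\tau-1)\big).$$
Both vanish when $s(N,t)=0$, since then $\theta=0$.

*Proof of (5).* We have $\Lambda(N,t)-\Lambda(N,t-1)\le-\omega(e^{y_0}-1)$. By convexity of $\psi$, the left side of (5) is at most $-\theta\omega(e^{y_0}-1)=-\omega(e^{\hat y}-1)$.

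*Bounds on $\tau$.* We have
$$\Lambda(N+1,t)-\Lambda(N,t)\le y_1\le y_0+\ln(1+1/N).$$
When $N<\rho$, the term subtracted in the definition of $u$ grows by exactly $\ln(1+1/N)$. Therefore
$$\tau\le y_1\le L,\qquad\tau\le y_0+\mathbf 1[N\ge\rho]/N.$$
The map $v\mapsto\ln(1+\theta(e^v-1))$ is nondecreasing and 1-Lipschitz, so the first inequality in (7) follows.

If $y_1=0$, then $\tau=0$ and the remaining claims are trivial. So assume $y_1>0$. Then $N+1\ge\omega te^{y_1}$. Using $e^{-y}\ge\frac{2-y}{2+y}$, we get
$$\Lambda(N+1,t)\ge(N+1)(y_1-1+e^{-y_1})\ge\frac{(N+1)\,y_1^2}{2+y_1}.$$
Also $\Lambda(N+1,t)\le\Lambda(N,t)+L\le u+3L$. Hence
$$\tau^2\le\frac{2L(u_++3L)}{N+1}.\tag{8}$$

*Proof of (6).* We have
$$h(u+\tau)\le h(u)+h'(u)(e^\tau-1)+e^{-u_+}h(\tau).$$
This is an identity for $u\ge0$, and follows from monotonicity of $h$ for $u<0$. Consequently,
$$\psi(u+\tau)-\psi(u)\le\alpha+\gamma e^{-u_+}h(\tau).$$
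Now $h(\tau)=e^\tau(1-e^{-\tau})^2\le\rho\tau^2$. By (8) and $N+1\ge\omega t$, the last term is at most $6\gamma\rho L^2/(\omega t)\le1/t$.

*The second inequality in (7).* Write $s=s(N,t)$. We have $\alpha\le\theta(e^\tau-1)\le\theta\rho\tau$. Since $\theta^2\le\min(1,2s)$,
$$\theta^2(u_++3L)\le\theta^2(s+43L)\le87Ls.$$
By (8), $\alpha^2\le174L^2\rho^2s/N\le\rho^3s/N$. □

### 4.3 Choosing a Clique

For a finitely supported vector $\mathbf s\ge0$ indexed by $\mathcal V$, define
$$\Phi(\mathbf s)=\mathbb E\max_{Q\text{ clique}}\sum_{z\in Q}\frac{w_zs_z}{D_z}.$$
The function $\Phi$ is monotone, subadditive and positively homogeneous, and $\Phi(\mathbf e_z)=\frac4{3D_z}$.

Let $S$ be the support of $\mathbf s$. The *leader* $Q^\star$ is the maximizing clique inside $S$. Almost surely it is unique and is a maximal clique of the subgraph induced on $S$. Put
$$\mu_z=\mathbb E\big[w_z\mathbf 1[z\in Q^\star]\big].$$
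Call $\mathbf s$ *sparse* if $|S\cap\mathcal V_j|\le1/\omega_j$ for all $j$. The next lemma says that for sparse scores, few vertices are close to entering or leaving the leader.

**Lemma 4.** *If $\mathbf s$ is sparse, there are numbers $m_z\ge0$, for $z\in S$, such that*
$$\Phi(\mathbf s+\alpha\mathbf e_z)\le\Phi(\mathbf s)+\frac1{D_z}\Big(\alpha\mu_z+\frac{\alpha^2m_z}{s_z}\Big)\quad\text{for all }z\in S,\ \alpha\ge0,\tag{9}$$
$$\sum_{z\in S\cap\mathcal V_j}m_z^2\le\rho_j^{11},\qquad\sum_{z\in S\cap\mathcal V_j}m_z\le\rho_j^{16}\quad\text{for all }j.\tag{10}$$
*In addition,*
$$\sum_z\frac{\mu_z}{D_z}\le4,\qquad\sum_z\frac{\mu_z^2}{D_z}\le2.\tag{11}$$

*Proof.* Fix $z\in S$ and condition on all weights other than $w_z$. Removing $z$ from a clique leaves a clique. So the maximum in the definition of $\Phi(\mathbf s+\alpha\mathbf e_z)$ has the form
$$M+\frac{\big(w_z(s_z+\alpha)-s_z\xi_z\big)_+}{D_z},$$
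where $M$ and $\xi_z\ge0$ depend on neither $w_z$ nor $\alpha$. Almost surely, $z\in Q^\star$ if and only if $w_z>\xi_z$. Define
$$m_z=\mathbb E\min(\xi_z,1/\xi_z).$$

Let $r=1+\alpha/s_z$. Raising $s_z$ by $\alpha$ increases the maximum by at most $\alpha w_z\mathbf 1[w_z>\xi_z/r]/D_z$. For fixed $\xi$,
$$\mathbb E\big[w\mathbf 1[\xi/r<w\le\xi]\big]=\int_{\xi/r}^{\xi}\min(w^2,w^{-2})\,dw\le(r-1)\min(\xi,1/\xi).$$
This proves (9).

The variables $\varepsilon_z=\mathrm{sign}(w_z-1)$ are independent uniform signs. For fixed $\xi$,
$$\mathbb E\big[\varepsilon_z\mathbf 1[w_z>\xi]\big]=\tfrac12\min(\xi^2,\xi^{-2}).$$
By Jensen's inequality,
$$\sum_{z\in S\cap\mathcal V_j}m_z^2\le2\,\mathbb E\sum_{z\in Q^\star\cap\mathcal V_j}\varepsilon_z.$$
The set $Q^\star\cap\mathcal V_j$ is either empty or a maximal clique of the subgraph induced on $S\cap\mathcal V_j$. By Lemma 1 and sparsity, it belongs to a fixed list of at most $\rho_j^{42}$ sets, each of size at most $D_j$. The standard bound on a maximum of sub-Gaussian variables shows that the right side is at most
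$$2\sqrt{2D_j\cdot42L_j}\le\rho_j^{11}.$$
The Cauchy-Schwarz inequality and $|S\cap\mathcal V_j|\le\rho_j^{21}$ then give the second bound in (10).

For $\xi\ge1$ we have $\mathbb E[w\mathbf 1[w>\xi]]=1/\xi$. For $\xi\le1$ this expectation is at most $\frac43\le3\Pr[w>\xi]$. Hence $\mu_z\le3\Pr[z\in Q^\star]+m_z$, and the first bound in (11) follows from (3) and (10). The second follows from (3), since $\mu_z^2\le2\Pr[z\in Q^\star]$ by (4). □

### 4.4 The Algorithm and its Analysis

Rounds with zero cost do not affect the regret. The algorithm ignores them, and $t$ counts only the other rounds.

---

**Algorithm 1** Hedged-Leader

Initialize the vector of counts $\mathbf N=\mathbf 0$. For $t=1,2,\dots$:

1. Set $s_z=s(N_z,t)$ for all $z$, and let $S$ be the support of $\mathbf s$. Let $\hat y_z$ be given by Lemma 3, and let $Q^\star,\mu_z,m_z$ be as in Section 4.3.
2. Let $(\mathbf a,b)$ be the payoff vector and price of the plan $y_z=\hat y_z\mathbf 1[z\in Q^\star]$.
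3. Define the hedge $\mathbf c$ by
$$c_z=\frac{\rho_z^3\,m_z+\mu_z\mathbf 1[N_z\ge\rho_z]}{N_zD_z}\quad\text{for }z\in S,\qquad c_z=0\quad\text{otherwise}.$$
4. Play $\mathbf x_t=(\mathbf a,\ b,\ \mathbf N/t+\mathbf c/2)$.
5. Observe the outcome $z_t$ and increase $N_{z_t}$ by one.

---

The weights enter only through expectations, so the algorithm is deterministic.

Every $z\in S$ has $N_z>\omega_zt$, and the counts sum to $t-1$. Hence $\mathbf s$ is sparse and Lemma 4 applies. We next show that the hedge is cheap.

**Lemma 5.** *In round $t$ we have $\mathbf N\cdot\mathbf c\le5$, $\|\mathbf c\|^2\le5/t$ and $\mathbf x_t\in\mathcal K$.*

*Proof.* By (10) and (11),
$$\mathbf N\cdot\mathbf c\le\sum_j\rho_j^{3+16-20}+4\le5.$$
For $z\in S$ we have $N_z\ge1$ and $N_z>\omega_zt$, so $1/N_z^2\le\rho_z^{21}/t$. If also $N_z\ge\rho_z$, then $1/N_z^2\le D_z/t$. Therefore
$$\|\mathbf c\|^2\le\frac2t\Big(\sum_j\rho_j^{6+11+21-40}+\sum_z\frac{\mu_z^2}{D_z}\Big)\le\frac5t.$$
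In particular, $\|\mathbf N/t+\mathbf c/2\|\le3$. Finally, $\omega_z(e^{\hat y_z}-1)\le1/D_z$, so $b\le\sum_z\mu_z/D_z^2\le1$. □

We can now prove the regret bound.

*Proof of Theorem 5.* We may assume that all $T$ costs are nonzero. Let $\mathbf N^t$ be the vector of counts after round $t$. We use the two potentials
$$\Phi_t=\Phi\big((s(N_z^t,t))_z\big),\qquad\Psi_t=\|\mathbf N^t\|^2/t,\qquad\Phi_0=\Psi_0=0.$$
Fix a round $t$. Use the notation of the algorithm, so that $\mathbf N=\mathbf N^{t-1}$, and write $z=z_t$.

*The bets.* The clique $Q^\star$ is optimal for $\mathbf s$ and is a candidate in the maximum defining $\Phi_{t-1}$. By (5),
$$\Phi(\mathbf s)-\Phi_{t-1}\le\sum_v\frac{\mu_v}{D_v}\big(s(N_v,t)-s(N_v,t-1)\big)\le-b.$$
Let $\alpha$ be given by Lemma 3 for the vertex $z$. By (6), monotonicity and subadditivity,
$$\Phi_t\le\Phi(\mathbf s+\alpha\mathbf e_z)+\tfrac1t.$$
If $z\notin S$, then $\alpha=a_z=c_z=0$. If $z\in S$, then $a_z=\hat y_z\mu_z/D_z$, and (7) and (9) give $\Phi(\mathbf s+\alpha\mathbf e_z)\le\Phi(\mathbf s)+a_z+c_z$. In both cases,
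$$b-a_z\le\Phi_{t-1}-\Phi_t+c_z+\tfrac1t.\tag{12}$$

*The forecast.* We have $\Psi_t=(\|\mathbf N\|^2+2N_z+1)/t$ and $\Psi_{t-1}\ge\|\mathbf N\|^2(\frac1t+\frac1{t^2})$. Hence
$$\|\mathbf N/t-\mathbf e_z\|^2\le1+\Psi_{t-1}-\Psi_t+\tfrac1t.$$
Adding $\mathbf c/2$ to the forecast changes the left side by $\mathbf N\cdot\mathbf c/t-c_z+\|\mathbf c\|^2/4$. By Lemma 5,
$$\|\mathbf N/t+\mathbf c/2-\mathbf e_z\|^2\le1+\Psi_{t-1}-\Psi_t-c_z+\tfrac8t.\tag{13}$$

When we add (12) and (13), the terms $c_z$ cancel. Summing over $t$ gives
$$\sum_{t=1}^Tf_{z_t}(\mathbf x_t)\le T-\Psi_T-\Phi_T+9(1+\ln T).\tag{14}$$

*The comparator.* Every fixed forecast has total square loss at least $T-\Psi_T$. Let $\boldsymbol\Lambda=(\Lambda(N_z^T,T))_z$. For every plan,
$$\sum_{t=1}^T(a_{z_t}-b)=\mathbb E\sum_z\frac{w_z}{D_z}\big[N_z^Ty_z-T\omega_z(e^{y_z}-1)\big]\le\Phi(\boldsymbol\Lambda).$$
This linear inequality extends to all of $\mathcal K_0$. By (14), the regret is at most
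$$\Phi(\boldsymbol\Lambda)-\Phi_T+9(1+\ln T).$$

Let $\mathbf r^j$ be the vector with entries $\Lambda(N_z^T,T)-s(N_z^T,T)$ on $\mathcal V_j$ and zero elsewhere. By subadditivity, $\Phi(\boldsymbol\Lambda)-\Phi_T\le\sum_j\Phi(\mathbf r^j)$. Lemma 3 gives two bounds on each term.

* The entries of $\mathbf r^j$ are at most $42L_j$, and at most $1/\omega_j$ of them are nonzero. Applying (11) to the indicator vector of the support gives $\Phi(\mathbf r^j)\le168L_j$.
* The entries of $\mathbf r^j$ sum to at most $TL_j$, so $\Phi(\mathbf r^j)\le\frac43TL_j/D_j$.

We use the first bound when $D_j\le T^2$. The numbers $L_j=\frac1{20}\ln D_j$ double with $j$, so these terms sum to at most $\frac{168}{5}\ln T\le34\ln T$. We use the second bound when $D_j>T^2$. These terms sum to at most $\frac43\sum_jL_j\rho_j^{-10}\le1$. The regret is therefore at most $43\ln T+10$. □

## 5 Lower Bounds on the Convergence Rate

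In this section we prove part 2 of Theorem 2. The hard distributions are spread over one clique of $\mathcal A_j$. The sample misses a constant fraction of this clique, and each missed vertex has an equally likely replacement that conflicts with it.

**Theorem 6.** *Let $j\ge5$ and $T\ge D_j$. For every algorithm that receives $T$ samples, there is a distribution on $\mathcal F$ under which its expected excess cost is at least $L_j/(20T)$.*

*Proof.* Drop the index $j$. For $A\in\mathcal A$, let $P_A$ give probability $\frac1{2T}$ to each $f_z$ with $z\in A$, and the remaining probability to the zero function.

The plan that always bets $L$ on every vertex of $A$ has $a_z=\frac{4L}{3D}$ on $A$ and price at most $\frac4{3D}$. Compare the algorithm's output $(\mathbf a,b,\mathbf p)$ with this plan, keeping the same forecast $\mathbf p$. Since $b\ge0$, the excess cost under $P_A$ is at least
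$$\frac{D}{2T}\Big(\frac{4(L-1)}{3D}-\frac1D\sum_{z\in A}a_z\Big).\tag{15}$$

By (4), every plan satisfies
$$a_z\le\frac{4L}{3D}\ \text{ for all }z\in\mathcal V_j,\qquad a_z+a_{z'}\le\frac{28L}{15D}\ \text{ for distinct non-adjacent }z,z'\in\mathcal V_j.\tag{16}$$
These linear inequalities extend to all of $\mathcal K_0$.

Choose $A$ uniformly from $\mathcal A$ and $z$ uniformly from $A$, and draw the sample from $P_A$. Let $R=A\setminus\{z\}$. Given $R$, the vertex $z$ is uniform on the set of $z'\notin R$ with $R\cup\{z'\}\in\mathcal A$. By Theorem 4, this set has at least two elements. No two of them are adjacent, since otherwise there would be a clique of size $D+1$.

Let $E$ be the event that $f_z$ does not appear in the sample. It has probability $(1-\frac1{2T})^T\ge\frac12$, whatever the values of $A$ and $z$. Given $E$, the law of the sample depends only on $R$. So, conditionally on $E$ and $R$, the vertex $z$ is still uniform on the same set and is independent of the output. By (16),
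$$\mathbb E[a_z\mid E]\le\frac{14L}{15D}.$$
It follows that
$$\mathbb E\Big[\frac1D\sum_{v\in A}a_v\Big]=\mathbb E[a_z]\le\frac LD\Big(\frac43-\frac25\Pr[E]\Big)\le\frac LD\Big(\frac43-\frac15\Big).$$
The expectation of (15) is therefore at least $\frac1{2T}(\frac L5-\frac43)\ge\frac L{20T}$. Some $A\in\mathcal A$ attains at least this average. □

*Proof of Theorem 2.* Part 1 is Theorem 5. For part 2, let $T\ge D_5$. Since $D_{j+1}=D_j^2$, there is $j\ge5$ with $D_j\le T<D_j^2$. Then $L_j\ge\frac1{40}\ln T$, and Theorem 6 gives the claim. □

### 5.1 Dependence on the Dimension

For strongly convex costs, regret $C\log T$ goes with rate $O(C/T)$ in every dimension. No such bound holds for general convex problems, even asymptotically in $T$.

**Corollary 1.** *For every $M$ there is a finite family of convex quadratics from a compact convex subset of some $\mathbb R^d$ to $[0,1]$ with the following properties. Regret at most $3\ln T+1$ is attainable for all $T$, and every algorithm has convergence rate at least $M/T$ for all sufficiently large $T$.*

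*Proof.* Carry out the construction with the single graph $\Gamma_j$. The proofs of Theorems 5 and 6 apply unchanged. The costs take values in $[-1,17]$, so we add $1$ to each and divide by $18$. The regret is then at most $3\ln T+1$, and the rate is at least $L_j/(360T)$ for all $T\ge D_j$. Now take $j$ large. □

## 6 Conclusions

The phenomenon found by Hazan and Kale holds for all bounded convex problems in finite dimension: logarithmic regret implies rate $O(\frac1T)$, and no nontrivial problem has smaller regret. It fails in Hilbert space, where online-to-batch conversion can be optimal for a problem with logarithmic regret. Any dimension-free way of breaking the barrier must therefore use some property of the costs beyond their regret bound.

We leave three questions open. First, the dependence on $d$ in Theorem 1 is at most linear, and it is unbounded by Corollary 1; we have not determined its true order. Second, Theorem 1 uses the sampled costs in full, and we do not know whether it holds with one gradient per sample when logarithmic regret is attainable from gradients alone. Third, our hard problem is an existence result: its graphs are enormous, and the lower bound is proved for $T\ge2^{640}$. It would be interesting to find a problem from applications with the same behavior.
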